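# Unweighted Set Cover with Hard Capacities: An $f$-Approximation without Iterative Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In set cover with hard capacities, each copy of a set can serve a limited number of its elements, and each set has a limited number of copies. We study the unweighted problem when every element lies in at most $f\ge 2$ sets. Saha and Khuller [ICALP 2012] gave the first $O(f)$-approximation, and with it the first constant factor for hard-capacitated vertex cover on multigraphs. Cheung, Goemans and Wong [SODA 2014] improved the ratio to $2f$. Kao and Wong [SODA 2017] independently reached $f$ by iterative rounding.

We give a short proof of the ratio $f$ that needs no iteration. The algorithm solves the natural LP relaxation, takes an extreme point of one auxiliary LP, and rounds every value up. The same argument gives ratio $f$ for the partial cover version.

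## 1 Introduction

Set cover and vertex cover are among the oldest problems in approximation algorithms. If every element lies in at most $f$ sets, an $f$-approximation is obtained by solving a linear programming (LP) relaxation and keeping the sets of value at least $1/f$ [6]. In this paper we show that little has to be added to this argument to handle hard capacities.

An instance consists of a ground set $\mathcal U$ of $n$ elements and a family $\mathcal S$ of subsets of $\mathcal U$. Each set $S$ has a capacity $k(S)$ and a multiplicity $m(S)$, both positive integers. A solution takes $x(S)\in\{0,1,\dots,m(S)\}$ copies of each $S$. It assigns every element to a set containing it, with at most $k(S)x(S)$ elements going to $S$. The cost is $\sum_S x(S)$, and $\mathsf{OPT}$ denotes the minimum cost. In the *partial cover* version, only a given number $n'$ of the elements have to be assigned.

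Throughout, the instance is feasible and every element lies in at most $f$ sets, where $f\ge2$ is an integer. Vertex cover on multigraphs is a special case with $f=2$: edges are the elements and vertices are the sets.

For weighted sets, Wolsey's greedy algorithm [12] gives an $O(\log n)$-approximation. Guha et al. [5] obtained ratio $f$ when the number of copies is unlimited. Chuzhoy and Naor [2] showed that with limited copies the weighted problem is as hard as set cover, even on graphs. For unweighted simple graphs they gave a 3-approximation, which Gandhi et al. [4] improved to 2.

Saha and Khuller [9] were the first to handle multigraphs and hypergraphs in the unweighted problem. They proved ratio 34 for multigraphs with unit multiplicities, $\max(65,6f)$ in general, and $O(f)$ for partial cover. Cheung, Goemans and Wong [1] obtained 2.155 for multigraphs and $2f$ in general. Kao [7] and Wong [13] then obtained $f$, and Shiau et al. [11] extended this ratio to partial cover. Under the Unique Games Conjecture, no constant ratio below $f$ is possible for fixed $f$, even without capacities [8].

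### 1.1 Our Approach and Contributions

Take an optimal fractional solution, and call a set *heavy* if its value is at least $1/f$ and *light* otherwise. Heavy sets can be rounded up. The difficulty lies with the light sets, which may be numerous.

Saha and Khuller [9] decompose the support of the solution and reduce the hard part to multiset multicover, which they solve by randomized rounding. Cheung et al. [1] use an extreme point of a second LP instead. This is much simpler, but it falls short of the ratio $f$. Kao [7] and Wong [13] reach $f$ by repeatedly modifying the instance and solving a new LP.

The closest argument to ours is that of Wong [13, Section 4]. There the light sets scale their assignments up or down, and one heavy set per element makes up the difference. The algorithm moves toward a new optimum, but must stop whenever a heavy set's assignment reaches zero or the value of that set, or some set reaches the threshold. Each such event has its own repair, after which the LP is solved again. The analysis carries invariants through these rounds.

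We remove the events altogether. We cut the value of each set at $1/f$ into a *base* and an *excess*. An element lies in at most $f$ sets, so the bases can never overcover it, however they vary in $[0,1/f]$. We keep the bases of heavy sets fixed and let those of light sets vary. The excesses cover whatever remains of each element, in fixed proportions. Then, for *every* choice of the light bases, no assignment is negative and no heavy set is below the threshold. A single extreme point therefore suffices. There is no modified instance, no invariant to maintain, and no separate argument for graphs.

The ratios we prove are known, and our contribution is the proof. Its new ingredient is the split into base and excess. The following ingredients come from earlier work:

- The relaxation and the final flow computation are from [2, 9], and the treatment of uncovered elements adapts the dummy set of [9].
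- Scaling the assignments of a light set together, and taking an extreme point of a second LP, are from [1].
- Charging the remaining fractional sets to sets whose copies are exhausted is from [13]; see also [7].
- A proportional transfer of coverage to heavy sets appears, for soft capacities, in [3].

We prove the following results, which imply all the approximation guarantees of [9] for hard-capacitated covering.

- A deterministic $f$-approximation for unweighted set cover with hard capacities and arbitrary multiplicities (Theorem 1). In particular, we get ratio 2 for unweighted multigraphs.
- A deterministic $f$-approximation for the partial cover version (Theorem 2).

We use two textbook facts [10]. A rational LP over a nonempty polytope has an optimal extreme point, which can be found in polynomial time. A network with integer capacities has an integral maximum flow, which can also be found in polynomial time.

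## 2 Set Cover with Hard Capacities

We use the standard relaxation, in which $y(a,S)$ is the fraction of element $a$ assigned to a set $S\ni a$.

$$\text{minimize }\sum_{S\in\mathcal S}x(S)\qquad(\mathsf{LP_{SC}})$$

subject to

$$\sum_{S\ni a}y(a,S)=1\qquad\forall a\in\mathcal U,\tag{1}$$

$$\sum_{a\in S}y(a,S)\le k(S)x(S)\qquad\forall S\in\mathcal S,\tag{2}$$

$$0\le y(a,S)\le x(S)\qquad\forall S\in\mathcal S,\ a\in S,\tag{3}$$

$$0\le x(S)\le m(S)\qquad\forall S\in\mathcal S.\tag{4}$$

Every integral solution satisfies these constraints, so the optimal value is at most $\mathsf{OPT}$. It is enough to make $x$ integral, by the following routine consequence of flow integrality (proved in the Appendix).

**Lemma 1.** *Let $x$ be a nonnegative integer vector and $n'$ an integer. Suppose $y\ge0$ satisfies (2), $\sum_{S\ni a}y(a,S)\le1$ for all $a$, and $\sum_{a,S}y(a,S)\ge n'$. Then in polynomial time we can assign at least $n'$ elements to sets containing them, with at most $k(S)x(S)$ elements going to each $S$.*

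The lemma does not require $y(a,S)\le x(S)$. We use that constraint for the initial solution and do not preserve it.

### 2.1 Rounding Algorithm

Let $(x^*,y^*)$ be an optimal solution of $\mathsf{LP_{SC}}$, and discard the sets with $x^*(S)=0$. A remaining set is *heavy* if $x^*(S)\ge1/f$ and *light* otherwise. By (1) and (3), every element lies in a heavy set.

**Step 1. Splitting into base and excess.** Put $\alpha(a,S)=y^*(a,S)/x^*(S)$. Constraints (3) and (2) give

$$0\le\alpha(a,S)\le1,\qquad\sum_{a\in S}\alpha(a,S)\le k(S).\tag{5}$$

The *base* of $S$ is $b^*(S)=\min\{x^*(S),1/f\}$ and its *excess* is $x^*(S)-b^*(S)$. Light sets have no excess. We let the bases range over the box

$$B=\{\,b:\ 0\le b(S)\le 1/f\text{ for light }S,\quad b(S)=1/f\text{ for heavy }S\,\},$$

which contains $b^*$. For $b\in B$, the part of $a$ that the bases leave uncovered is

$$r_b(a)=1-\sum_{S\ni a}\alpha(a,S)\,b(S)\ \ge\ 0.\tag{6}$$

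The inequality holds because the sum has at most $f$ terms, each at most $1/f$.

**Step 2. Sharing the remainder among heavy sets.** At $b^*$ the remainder is covered by the excesses, since (1) gives

$$r_{b^*}(a)=\sum_{S\ni a}\alpha(a,S)\big(x^*(S)-b^*(S)\big).$$

Let $p(a,S)$ be the share of $S$ in this sum. That is, choose $p(a,S)\ge0$, zero for light $S$, with $\sum_{S\ni a}p(a,S)=1$ and

$$p(a,S)\,r_{b^*}(a)=\alpha(a,S)\big(x^*(S)-b^*(S)\big).\tag{7}$$

If $r_{b^*}(a)>0$, then (7) defines the shares. If $r_{b^*}(a)=0$, both sides of (7) vanish, and we give share 1 to any one heavy set containing $a$.

We now use these same shares for every $b\in B$, and give each set enough value to carry its shares:

$$y_b(a,S)=\alpha(a,S)\,b(S)+p(a,S)\,r_b(a),$$

$$x_b(S)=b(S)+\frac1{k(S)}\sum_{a\in S}p(a,S)\,r_b(a).$$

Both are affine functions of $b$.

**Lemma 2.** *For every $b\in B$:*

*(i) $y_b\ge0$, and $(x_b,y_b)$ satisfies (1) and (2);*

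*(ii) $x_b(S)=b(S)$ for light $S$, and $x_b(S)\ge1/f$ for heavy $S$.*

*Moreover, $x_{b^*}\le x^*$.*

*Proof.* Nonnegativity and (ii) follow from (6) and the fact that light sets have no shares. The shares of $a$ sum to 1, so

$$\sum_{S\ni a}y_b(a,S)=(1-r_b(a))+r_b(a)=1.$$

By (5),

$$\sum_{a\in S}y_b(a,S)\le k(S)b(S)+\sum_{a\in S}p(a,S)r_b(a)=k(S)x_b(S).$$

Finally, by (7) and (5),

$$x_{b^*}(S)=b^*(S)+\big(x^*(S)-b^*(S)\big)\frac{\sum_{a\in S}\alpha(a,S)}{k(S)}\le x^*(S).\qquad\square$$

**Step 3. Choosing the bases.** Consider the following LP, whose variables are the bases of the light sets:

$$\text{minimize }\sum_S x_b(S)\quad\text{subject to}\quad b\in B,\quad x_b(S)\le m(S)\text{ for heavy }S.\qquad(\mathsf{LP_B})$$

Its feasible region is bounded, and it contains $b^*$ because $x_{b^*}\le x^*\le m$. Compute an optimal extreme point $\hat b$, and write $\hat x=x_{\hat b}$. Then

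$$\sum_S\hat x(S)\le\sum_S x_{b^*}(S)\le\sum_S x^*(S).\tag{8}$$

Define the *fractional* and the *exhausted* sets by

$$\mathcal F=\{S\text{ light}:0<\hat b(S)<1/f\},\qquad\mathcal T=\{S\text{ heavy}:\hat x(S)=m(S)\}.$$

**Lemma 3.** $|\mathcal F|\le|\mathcal T|$.

*Proof.* Otherwise there is a nonzero direction $d$, supported on $\mathcal F$, along which the $|\mathcal T|$ affine functions $b\mapsto x_b(S)$, $S\in\mathcal T$, are constant. Every other constraint that involves a coordinate in $\mathcal F$ is slack at $\hat b$. Hence $\hat b\pm\varepsilon d$ are both feasible for small $\varepsilon>0$, and $\hat b$ is not an extreme point. $\square$

**Step 4. Rounding up.** Take $\lceil\hat x(S)\rceil$ copies of each set $S$, and assign the elements by Lemma 1.

**Theorem 1.** *For unweighted set cover with hard capacities and arbitrary multiplicities, where every element lies in at most $f\ge2$ sets, the algorithm finds in polynomial time a solution of cost at most $f\sum_S x^*(S)\le f\cdot\mathsf{OPT}$.*

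**Corollary 1.** *Unweighted vertex cover with hard capacities and arbitrary multiplicities has a polynomial time 2-approximation on multigraphs.*

### 2.2 Proof of Theorem 1

We have $\hat x(S)\le1/f\le m(S)$ for light sets, and $\mathsf{LP_B}$ enforces $\hat x(S)\le m(S)$ for heavy sets. Since $m(S)$ is an integer, $\lceil\hat x(S)\rceil\le m(S)$. By Lemma 2(i), Lemma 1 applies to $(\lceil\hat x\rceil,y_{\hat b})$ with $n'=n$. So the solution is feasible.

For the cost there are three cases.

- If $S\in\mathcal F$, then $\lceil\hat x(S)\rceil=1<f\hat x(S)+1$.
- If $S\in\mathcal T$, then $\lceil\hat x(S)\rceil=m(S)\le f\hat x(S)-1$, because $f\ge2$ and $m(S)\ge1$.
- For any other $S$, Lemma 2(ii) gives $\hat x(S)=0$ or $\hat x(S)\ge1/f$. Hence $\lceil\hat x(S)\rceil\le f\hat x(S)$. This is immediate if $\hat x(S)\le1$, and otherwise $\lceil\hat x(S)\rceil\le2\hat x(S)$.

Summing over all sets and using (8), we get

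$$\sum_S\lceil\hat x(S)\rceil\le f\sum_S x^*(S)+|\mathcal F|-|\mathcal T|,\tag{9}$$

with strict inequality if $\mathcal F\ne\emptyset$. Lemma 3 now gives the stated bound. The algorithm solves two LPs and one flow problem, all of polynomial size (see the Appendix). $\square$

## 3 Partial Covering Problems with Hard Capacities

Now only $n'\le n$ elements have to be covered. We let the option of staying uncovered take a share of the remainder $r_b(a)$, like a set with an excess but no base. This adds one constraint to $\mathsf{LP_B}$.

**Theorem 2.** *Unweighted partial set cover with hard capacities and arbitrary multiplicities, where every element lies in at most $f\ge2$ sets, has a polynomial time $f$-approximation. In particular, the ratio is 2 for partial vertex cover on multigraphs.*

*Proof.* Add variables $z(a)\ge0$ to $\mathsf{LP_{SC}}$ and replace (1) by

$$z(a)+\sum_{S\ni a}y(a,S)=1\quad\forall a\in\mathcal U,\qquad\sum_a z(a)\le n-n'.$$

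This is a relaxation of the partial problem. Take an optimal solution $(x^*,y^*,z^*)$, discard the sets of value zero, and perform Step 1 unchanged. Inequalities (5) and (6) still hold, and now

$$r_{b^*}(a)=z^*(a)+\sum_{S\ni a}\alpha(a,S)\big(x^*(S)-b^*(S)\big).$$

If $r_{b^*}(a)>0$, define $p(a,S)$ by (7) and put $q(a)=z^*(a)/r_{b^*}(a)$. Otherwise put $q(a)=1$ and $p(a,S)=0$ for all $S$. In both cases the shares are nonnegative, light sets have none, (7) holds, and

$$q(a)+\sum_{S\ni a}p(a,S)=1,\qquad q(a)\,r_{b^*}(a)=z^*(a).$$

Define $x_b$ and $y_b$ as in Step 2, and let $z_b(a)=q(a)r_b(a)\ge0$. The proof of Lemma 2 applies as before, except that (1) becomes

$$z_b(a)+\sum_{S\ni a}y_b(a,S)=(1-r_b(a))+r_b(a)=1.$$

Add the constraint $\sum_a z_b(a)\le n-n'$ to $\mathsf{LP_B}$. Since $z_{b^*}=z^*$, the point $b^*$ remains feasible, so (8) holds for an optimal extreme point $\hat b$. In the proof of Lemma 3 there is one more affine function to keep constant, so $|\mathcal F|\le|\mathcal T|+1$.

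Take $\lceil\hat x(S)\rceil\le m(S)$ copies of each set. We have $\sum_{a,S}y_{\hat b}(a,S)=n-\sum_a z_{\hat b}(a)\ge n'$, so Lemma 1 assigns at least $n'$ elements.

The derivation of (9) is unchanged. If $\mathcal F=\emptyset$, it bounds the cost by $f\cdot\mathsf{OPT}$. Otherwise (9) is strict, and the cost is less than $f\cdot\mathsf{OPT}+1$. The cost and $f\cdot\mathsf{OPT}$ are both integers, so again the cost is at most $f\cdot\mathsf{OPT}$. $\square$

## References

1. W. C. Cheung, M. X. Goemans, and S. C.-W. Wong. Improved algorithms for vertex cover with hard capacities on multigraphs and hypergraphs. In *SODA*, pages 1714–1726, 2014.
2. J. Chuzhoy and J. Naor. Covering problems with hard capacities. *SIAM J. Comput.*, 36(2):498–515, 2006.
3. R. Dabas, S. Khuller, and E. Rivkin. Capacitated partition vertex cover and partition edge cover. arXiv:2512.17844.
4. R. Gandhi, E. Halperin, S. Khuller, G. Kortsarz, and A. Srinivasan. An improved approximation algorithm for vertex cover with hard capacities. *J. Comput. Syst. Sci.*, 72(1):16–33, 2006.
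5. S. Guha, R. Hassin, S. Khuller, and E. Or. Capacitated vertex covering. *J. Algorithms*, 48(1):257–270, 2003.
6. D. S. Hochbaum. Approximation algorithms for the set covering and vertex cover problems. *SIAM J. Comput.*, 11(3):555–556, 1982.
7. M.-J. Kao. Iterative partial rounding for vertex cover with hard capacities. *Algorithmica*, 83(1):45–71, 2021. Preliminary version in *SODA*, 2017.
8. S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. *J. Comput. Syst. Sci.*, 74(3):335–349, 2008.
9. B. Saha and S. Khuller. Set cover revisited: Hypergraph cover with hard capacities. In *ICALP*, 2012.
10. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
11. J.-Y. Shiau, M.-J. Kao, C.-C. Lin, and D. T. Lee. Tight approximation for partial vertex cover with hard capacities. In *ISAAC*, article 64, 2017.
12. L. A. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 2:385–393, 1982.
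13. S. C.-W. Wong. Tight algorithms for vertex cover with hard capacities on multigraphs and hypergraphs. In *SODA*, 2017. arXiv:1606.07861.

## APPENDIX

### A.1 Proof of Lemma 1

Build a network with a source, a sink, and a node for each element and each set. Put unit-capacity arcs from the source to each element, and from each element to the sets containing it. Put an arc of capacity $k(S)x(S)$ from each set $S$ to the sink. The vector $y$ defines a feasible flow of value at least $n'$. All capacities are integers, so there is an integral maximum flow of value at least $n'$. The element-to-set arcs that it uses give the assignment. $\square$

### A.2 Running Time

The solution of the first LP has polynomial bit length. Each coefficient of $\mathsf{LP_B}$ is obtained from this solution and the input by a constant number of nested products, quotients, minima and polynomial-length sums. Hence $\mathsf{LP_B}$ has polynomial size, in Section 3 as well as in Section 2. If there are no light sets, it has no variables and we take $\hat b=b^*$.
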